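# The Price of Optimizing Non-Decomposable Objectives with Black-Box Few-Class Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case recall, macro-F1 and coverage constraints depend on all $K$ classes of a classifier, yet it is attractive to optimize them by working on a few classes at a time. We study what this costs. In our model, an algorithm can reach a family of score functions only through black-box agnostic learners for subsets of at most $m$ classes. It may reweight, relabel and mix up examples, and may return any randomized classifier. For every Lipschitz objective of the confusion matrix, concave or not, we bound the best worst-case regret above and below by one finite-dimensional quantity. The upper bound evaluates it at resolution $O(1/m^2)$. The lower bound, for any fixed additive tolerance, evaluates it at resolution $\Omega(1/(m^2\log K))$. This gives exact limits under balanced test priors. If $m\to\infty$ and $m^2\log K=o(K)$, the optimal regret for macro-F1 tends to $5\sqrt5-11$. If $m\to\infty$ and $m=o(\sqrt K)$, and every class must have coverage $\alpha/K$, the mean recall that can be guaranteed against a feasible model with mean recall $A$ tends to $(1-\alpha)A+\alpha A^2$, for fixed $\alpha,A\in(0,1)$. Once $m\gg\sqrt K$, regret vanishes for all objectives with bounded Lipschitz constant.

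## 1 Introduction

Classifiers with many classes are often judged by quantities that are not averages of a per-example loss. Examples include the smallest recall, the average F1 score, and the mean recall subject to every class being predicted often enough. These are **non-decomposable objectives**. The standard theory optimizes them by repeatedly solving cost-sensitive problems on all $K$ classes (Narasimhan et al., 2022).

Ramasubramanian et al. (2024) proposed a cheaper approach. Their method, SelMix, selects pairs of classes using validation feedback and fine-tunes a linear head on mixups from those pairs. It performs well on recall metrics and under coverage constraints. Its convergence theorem assumes that the objective is concave in the weights and that the selected updates align with its gradient. It thus leaves open why work on a few classes should be able to optimize an objective of all of them.

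We examine a black-box form of this question. Suppose that every subproblem on at most $m$ classes can be learned as well as the model family permits. Which objectives can then be optimized, and how much is lost on the others?

The answer depends on the sizes of the entries of the confusion matrix. Entries well above $1/m^2$ can be matched from below. Probability that is spread over much smaller entries can be hidden completely, however large its total. Our contributions, all within the black-box model, are as follows.

- We give upper and lower bounds on the optimal regret for **every Lipschitz objective** in terms of a single gap function (Theorem 4.1). The lower bound allows mixup and relabeling.
- We prove a **hiding lemma** that makes $K$ different diffuse modifications of a classifier exactly indistinguishable from any $m$ scores (Lemma A.3).
- We obtain **exact limiting guarantees** for macro-F1, superclass accuracy and coverage-constrained recall when $m$ grows but stays sufficiently far below $\sqrt K$ (Section 5). Under coverage constraints, pairs achieve twice the optimal error. For $\alpha=0.95$ and small error, no $m=o(\sqrt K)$ improves this factor below about $1.95$.

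## 2 Related Works

**Non-Decomposable Metric Optimization.** Narasimhan et al. (2022) optimize convex and ratio-of-linear metrics, with constraints, using a $K$-class cost-sensitive oracle. Narasimhan and Menon (2021) design losses for this step in over-parameterized models. We borrow their use of multipliers and auxiliary variables, but restrict the oracle to $m$ classes.

**Multiclass Reductions.** Pairwise coupling and output codes are classical (Hastie and Tibshirani, 1998; Allwein et al., 2000). Beygelzimer et al. (2009) bound multiclass regret by binary regret, with both measured against the Bayes classifier. Daniely et al. (2012) point out that such binary regrets can be large for a restricted model family. Our local learners need only compete with the family itself.

The closest guarantee of this kind that we know in the literature is due to Emamjomeh-Zadeh et al. (2021). They combine online learners on pairs to compete with the best ranking within a factor $O(\log K)$ when one action per round is correct. Kanade and Steinke (2014) relate exact competition with rankings to learning DNF formulas. Neither work treats general confusion-matrix objectives.

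**Bounded Indistinguishability.** The scale $\sqrt K$ is familiar from approximate inclusion–exclusion and the approximate degree of OR (Linial and Nisan, 1990; Nisan and Szegedy, 1994). Bogdanov et al. (2016) express approximate degree through pairs of distributions with equal low-order marginals. The symmetric two-distribution case of Lemma A.3 is a form of these results. Our general theorem needs $K$ asymmetric distributions at once.

## 3 Problem Setup

**Notation.** Let $2\le m\le K$, and let $\mathcal C$ be the set of row-stochastic $K\times K$ matrices. We write $\|B\|=\max_i\sum_j|B_{ij}|$, and $\|B\|_F$ for the Frobenius norm. Inequalities, positive parts and addition of scalars act entrywise. Logarithms are natural.

Class $i$ has an arbitrary distribution $P_i$ on $\mathcal X$. A randomized classifier $p$ has confusion matrix
$$C[p]_{ij}=\mathbb E_{x\sim P_i}\,p_j(x).$$
An objective is a function $\psi:\mathcal C\to\mathbb R$ to be maximized. Any fixed test prior can be absorbed into $\psi$, and Lipschitz constants refer to $\|\cdot\|$. Our examples use the balanced prior, with recalls $r_i=C_{ii}$ and column sums $s_j=\sum_iC_{ij}$.

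| Quantity | Definition |
|---|---|
| Mean recall | $\frac1K\sum_i r_i$ |
| Min. recall | $\min_i r_i$ |
| Macro-F1 | $\frac1K\sum_j 2r_j/(1+s_j)$ |
| Superclass accuracy ($K$ even) | $\frac1K\sum C_{ij}$ over $i,j$ in the same half of $[K]$ |
| Coverage of class $j$ | $s_j/K$ |

**Models and mixups.** A model family $\mathcal F$ is a set of score functions $f:\mathcal X\to\mathbb R^K$, such as linear heads on frozen features. For $S\subseteq[K]$, let
$$h_{f,S}(x)=\arg\max_{j\in S}f_j(x),\qquad h_f=h_{f,[K]},$$
with ties going to the smallest index. A mixed input $(x,x',\beta)$, where $\beta\in[0,1]$, has score $\beta f(x)+(1-\beta)f(x')$. For linear heads this is feature mixup. We identify $x$ with $(x,x,1)$.

**Local learners.** An *$a$-learner for $S$* receives $n$ i.i.d. mixed inputs with labels in $S$ and returns a randomized predictor with values in $S$. For every distribution of its examples, its expected accuracy must be at least $\sup_f\operatorname{acc}(h_{f,S})-a$.

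**Reductions.** An *$m$-class reduction* chooses $a>0$ and is given $a$-learners for all nonempty $S$ with $|S|\le m$. They have a common sample size $n$. The reduction may:

- draw examples from each $P_i$;
- call the learners on any lists of $n$ labeled mixed inputs;
- evaluate the returned predictors anywhere.

It has no other access to $\mathcal F$. Its numbers of examples and calls are bounded by a polynomial in $n$. This polynomial and $a$ may depend arbitrarily on $K$, $m$ and the objective, but not on the instance. An *instance* consists of $\mathcal X$, $\mathcal F$, the $P_i$ and the learners. With $p$ denoting the output, the optimal regret is
$$
\operatorname{Reg}_m(\psi)=\inf_{\text{reductions}}\ \sup_{\text{instances}}\Big(\sup_{f\in\mathcal F}\psi(C[h_f])-\mathbb E\,\psi(C[p])\Big).
$$

## 4 Few-Class Learning for Optimizing Non-Decomposable Objectives

We **a)** define the gap of an objective, **b)** turn local predictions into a classifier, and **c)** give a training algorithm. Section 4.1 states the guarantees, and Appendix A proves them.

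**Gap of an Objective.** For $w\in(0,1)$ and $C^*,C\in\mathcal C$, write
$$C^*\preceq_w C\quad\text{if}\quad C^*\le(1-w)C+w.$$
In particular, no entry of $C^*$ exceeds that of $C$ by more than $w$. Randomly relabeling the predictions according to $R\in\mathcal C$ turns a confusion matrix $C$ into $CR$. The *gap at resolution $w$* is
$$
\operatorname{Gap}_w(\psi)=\max_{C^*\preceq_w C}\Big(\psi(C^*)-\max_{R\in\mathcal C}\psi(CR)\Big).
$$
It is nondecreasing in $w$ and involves no data distribution or model family. Our algorithm works at resolution
$$w_m=\min\{1/m,\ \lceil m/2\rceil^{-2}\}\le 4/m^2.$$

**Decoding Local Votes.** Let $I=\{(S,j):j\in S\subseteq[K],\ |S|\le m\}$, and put $D=|I|\le K^m$. A *vote profile* $Q\in\mathbb R^I$ consists of a probability distribution on each such $S$. These distributions need not be consistent with one another. A score function gives the profile $Q^f(x)_{S,j}=\mathbf 1[h_{f,S}(x)=j]$.

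From any profile $Q$, Lemma A.1 computes a distribution $p$ on $[K]$ and vectors $c_1,\dots,c_K\in[-6^m,6^m]^I$. For all $j$, $f$ and $x$, they satisfy
$$
(1-w_m)p_j+w_m\ge c_j\cdot Q,\qquad c_j\cdot Q^f(x)\ge\mathbf 1[h_f(x)=j].\tag{1}
$$
A comparison with $h_f$ thus becomes a linear comparison of votes, which the local learners can handle.

**Algorithm for Training.** Let $\mu$ draw $y$ uniformly and then $x\sim P_y$. Given $\rho:\mathcal X\times[K]\to[-2,2]^I$, the routine $\mathrm{Learn}(\rho)$ calls each local learner once on fresh examples. An example for $S$ is made by drawing $(x,y)\sim\mu$ and giving $x$ the label $j\in S$ with probability
$$
\frac1{|S|}\Big(1+\frac{\rho_{S,j}(x,y)-\bar\rho_S(x,y)}4\Big),\tag{2}
$$
where $\bar\rho_S$ is the average of $\rho_{S,j}$ over $j\in S$. Together, the returned predictors assign a vote profile to each $x$.

> **Algorithm 1.** Input: a nonempty compact convex set $\mathcal U\subseteq\mathcal C$, and $\eta$ with $1/\eta\in\mathbb N$.
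>
> Use $\eta^2$-learners. Set $T=\eta^{-4}$ and $G_1=0\in\mathbb R^{K\times K}$. Let $z_1=Q_1$ be the uniform votes. For $t=1,\dots,T$:
>
> 1. Decode $Q_t(x)$ into $p_t(x)$ and $c_{t,1}(x),\dots,c_{t,K}(x)$.
> 2. Choose $C_t\in\arg\min_{C\in\mathcal U}\langle G_t,C\rangle$.
> 3. Put $u_t(x,y)=(6^mK)^{-1}\sum_j(G_t)_{yj}\,c_{t,j}(x)$.
> 4. Put $\rho_t=z_t-Q_t$ and $V_t=\mathrm{Learn}(\rho_t)$. Update $Q_{t+1}=Q_t+\eta^2(V_t-Q_t)$ and $z_{t+1}=z_t-\eta^2\rho_t+\eta^3u_t$.
> 5. From one fresh example per class, form the unbiased estimate $\widehat E_t$ of $E_t=C_t-(1-w_m)C[p_t]-w_m$.
> 6. Let $G_{t+1}$ be the Euclidean projection of $G_t+\widehat E_t/(K\sqrt T)$ onto $\{G\ge0:\|G\|_F\le1\}$.
>
> Return $p=\frac1T\sum_tp_t$ and $C'=\frac1T\sum_tC_t$.

The functions $Q_t$ and $z_t$ are evaluated at a new point by replaying the updates.

### 4.1 Theoretical Analysis

**Theorem 4.1 (Optimal regret).** *For every $L$-Lipschitz objective $\psi$ and every $w\in(0,1)$,*
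$$
\operatorname{Gap}_w(\psi)-16L\big(m^2w\log 2K\big)^{1/3}\ \le\ \operatorname{Reg}_m(\psi)\ \le\ \operatorname{Gap}_{w_m}(\psi).
$$
*If $\psi$ is also quasi-concave and $0<\varepsilon\le L$, regret $\operatorname{Gap}_{w_m}(\psi)+\varepsilon$ is attained with $(K^mL/\varepsilon)^{O(1)}$ calls and $n(K^mL/\varepsilon)^{O(1)}$ examples.*

Both bounds come from statements about confusion matrices that involve no objective.

**Theorem 4.2 (Large entries can be matched).** *Suppose that $\mathcal U$ contains $C[h_f]$ for some $f\in\mathcal F$. Let $\varepsilon\in(0,1)$ and $\eta\le\varepsilon/(20\cdot6^mK^2D)$. Then Algorithm 1 returns $p$ and $C'\in\mathcal U$ with*
$$\mathbb E\,\big\|\big(C'-(1-w_m)C[p]-w_m\big)_+\big\|_F\le\varepsilon .$$

**Theorem 4.3 (Small entries can be hidden).** *Let $C^*\preceq_wC$ and $\zeta>0$. For every $m$-class reduction there is an instance with $\mathcal F=\{f\}$ such that*
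$$\|C[h_f]-C^*\|\le16\big(m^2w\log2K\big)^{1/3}+\zeta,$$
*while with probability at least $1-\zeta$ the output satisfies $\min_{R\in\mathcal C}\|C[p]-CR\|\le\zeta$.*

## 5 Results for Practical Objectives

**Unconstrained Objectives.** The gap can be evaluated by elementary arguments, given in Appendix B.

**Corollary 5.1.**

1. *Every $L$-Lipschitz objective has $\operatorname{Reg}_m\le8LK/m^2$.*
2. *A nondecreasing function of the recalls that is $L$-Lipschitz in the sup norm has $\operatorname{Reg}_m\le4L/m^2$.*
3. *If $m\to\infty$ and $m^2\log K=o(K)$, then $\operatorname{Reg}_m$ tends to $5\sqrt5-11\approx0.180$ for macro-F1, and to $1/2$ for superclass accuracy.*

Non-decomposability is therefore not what determines the difficulty. Min. recall is non-decomposable, and its regret is small for a group size independent of $K$. Superclass accuracy is linear, yet its limiting worst-case regret is that of random guessing.

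**Coverage Constraints.** Call a classifier *feasible* if every class has coverage at least $\alpha/K$.

**Theorem 5.2.** *Fix $\alpha,A\in(0,1)$ and let $K\to\infty$.*

1. *If $m\to\infty$, some reduction has the following property. Whenever some $h_f$ has mean recall at least $A$, with probability $1-o(1)$ the output is feasible and has mean recall at least $(1-\alpha)A+\alpha A^2-o(1)$.*
2. *If $m=o(\sqrt K)$, then for every reduction there is an instance with a feasible $h_f$ of mean recall at least $A$ on which the following holds. With probability $1-o(1)$, the output is infeasible or has mean recall at most $(1-\alpha)A+\alpha A^2+o(1)$.*

Define *error* as one minus mean recall. Against a feasible model of error $e$, part 2 forces a feasible output to have error at least $(1+\alpha(1-e))e-o(1)$. Pairs come close to this bound when $\alpha$ is near one and $e$ is small.

**Proposition 5.3.** *For every $K$, $\alpha,e\in[0,1]$ and $\varepsilon\in(0,1)$, there is a $2$-class reduction with $(K/\varepsilon)^{O(1)}$ calls and the following guarantee. If some feasible $h_f$ has error at most $e$, the output has expected error at most $2e+\varepsilon$. Its largest coverage shortfall has expectation at most $\varepsilon$.*

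## 6 Conclusion and Discussion

Black-box learners on $m$ classes resolve a confusion matrix down to entries of size about $1/m^2$, up to a logarithmic factor. Recall metrics tolerate this because they do not depend on where the errors go. Coverage constraints, macro-F1 and superclass accuracy do depend on it, and they retain a constant loss until $m$ approaches $\sqrt K$.

**Limitations.** SelMix inspects features and differentiates a $K$-way loss, so it is not a reduction in our sense. Our lower bounds show that a distribution-free guarantee beating them must use more than the ability to solve few-class subproblems, even subproblems with mixup. Our upper bounds use fresh examples from every class and return randomized classifiers outside $\mathcal F$. Without quasi-concavity, our general reduction makes exponentially many calls in $K^2$. The two sides of Theorem 4.1 need not match if the gap changes between the two resolutions, and we do not know whether the factor $\log K$ is necessary.

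## Appendix A: Proofs of the Theoretical Results

### A.1 Decoding Local Votes

The elimination step below resembles Nanson's voting rule, with a polynomial score in place of the Borda count.

**Lemma A.1.** *From any vote profile $Q$, one can compute in $K^{O(m)}$ arithmetic operations a distribution $p$ and vectors $c_j\in[-6^m,6^m]^I$ satisfying (1).*

*Proof.* Write $w=w_m$. We first find a polynomial $q(v)=\sum_{l<m}q_lv^l$ that is nonnegative on $[0,1]$ and satisfies
$$q(1)=1,\qquad\int_0^1q=w,\qquad\sum_l|q_l|\le6^m.$$
If $w=1/m$, take $q=v^{m-1}$. Otherwise put $k_0=\lceil m/2\rceil$ and take
$$q=\Big(k_0^{-2}\sum_{l<k_0}(2l+1)\mathsf P_l\Big)^2,$$
where the $\mathsf P_l$ are the Legendre polynomials shifted to $[0,1]$. They are orthogonal, with $\mathsf P_l(1)=1$ and $\int_0^1\mathsf P_l^2=1/(2l+1)$. The absolute values of their coefficients sum to $\sum_i\binom li\binom{l+i}i\le6^l$. Since $\sum_{l<k_0}(2l+1)=k_0^2$, all the required properties follow.

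For $j\in B\subseteq[K]$ with $|B|=k$, define $c_{j,B}$ by
$$c_{j,B}\cdot Q=\sum_{l<m}q_l\,\mathbb E\,Q_{\{j\}\cup Y_l,\,j},$$
where $Y_l$ is the underlying set of a uniformly random multiset of size $l$ from $B$. The entries of $c_{j,B}$ have absolute value at most $6^m$.

Suppose that $j$ beats exactly $b$ other members of $B$ under $f(x)$. Then $j$ wins $\{j\}\cup Y_l$ with probability $\binom{b+l}l/\binom{k-1+l}l$. This equals $\mathbb EV_b^l$, where $V_b\sim\operatorname{Beta}(b+1,k-1-b)$ for $b<k-1$ and $V_{k-1}=1$. Hence
$$c_{j,B}\cdot Q^f(x)=\mathbb E\,q(V_b)\ge\mathbf 1[h_f(x)=j].$$

In $\sum_{j\in B}c_{j,B}\cdot Q$, the coefficient of $Q_{S,j}$ is by symmetry the same for all $j\in S$. Since $\sum_{j\in S}Q_{S,j}=1$, the sum does not depend on the profile $Q$, and we may evaluate it at $Q^f(x)$. The laws of $V_0,\dots,V_{k-2}$ are those of the order statistics of $k-1$ independent uniform variables. Therefore
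$$\sum_{j\in B}c_{j,B}\cdot Q=1+(k-1)w.\tag{3}$$

Start with $B=[K]$. While some $j\in B$ has $c_{j,B}\cdot Q<w$, set $c_j=c_{j,B}$ and $p_j=0$, and delete $j$ from $B$. By (3), a singleton is never deleted. For each $j$ in the final set $B$, put $c_j=c_{j,B}$ and $p_j=(c_j\cdot Q-w)/(1-w)$. These numbers are nonnegative and sum to one by (3). Both parts of (1) hold. ∎

### A.2 Proof of Theorem 4.2

For $\mathbb R^I$-valued functions, $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ denote the inner product and norm of $L^2(\mu)$. The next lemma is an offline-to-online conversion in the spirit of Kakade et al. (2009) and Hazan and Kale (2012).

**Lemma A.2.** *Run step 4 of Algorithm 1 with any adaptively chosen functions $u_t$ taking values in $[-1,1]^I$. Then for every $f\in\mathcal F$,*
$$\frac1T\sum_t\mathbb E\langle u_t,Q^f-Q_t\rangle_\mu\le18D\eta.$$

*Proof.* We have $z_{t+1}=(1-\eta^2)z_t+\eta^2(Q_t+\eta u_t)$. The entries of $z_t$ thus stay in $[-1,2]$ and those of $\rho_t$ in $[-2,2]$, so (2) is a probability distribution.

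Under (2), the accuracy of a predictor $v$ equals a constant plus $\mathbb E_\mu\sum_{j\in S}\rho_{S,j}v_j/(4|S|)$. Summing the learners' guarantees over $S$ and using $\sum_S|S|=D$ gives
$$\mathbb E\langle\rho_t,Q^f-V_t\rangle_\mu\le4D\eta^2.\tag{4}$$

Let $\Phi_t=\|z_t-Q^f\|_\mu^2+\|\rho_t\|_\mu^2$, so that $\Phi_1\le D$. Expanding the squares yields
$$
\begin{aligned}
\Phi_{t+1}-\Phi_t={}&2\eta^3\langle u_t,Q_t-Q^f\rangle_\mu+\big(4\eta^3\langle u_t,\rho_t\rangle_\mu-4\eta^2\|\rho_t\|_\mu^2\big)\\
&+2\eta^2\langle\rho_t,Q^f-V_t\rangle_\mu+\|z_{t+1}-z_t\|_\mu^2+\|\rho_{t+1}-\rho_t\|_\mu^2 .
\end{aligned}
$$
The bracket is at most $\eta^4\|u_t\|_\mu^2\le\eta^4D$. By (4), the next term has expectation at most $8\eta^4D$. The last two terms are at most $9\eta^4D$ and $16\eta^4D$. Summing over the $T=\eta^{-4}$ rounds and using $\Phi_{T+1}\ge0$, we get
$$2\eta^3\sum_t\mathbb E\langle u_t,Q^f-Q_t\rangle_\mu\le35D.$$
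Divide by $2\eta^3T$. ∎

*Proof of Theorem 4.2.* We use the standard passage from regret to approachability (Abernethy et al., 2011). Since $C[h_f]\in\mathcal U$, step 2 gives $\langle G_t,C_t\rangle\le\langle G_t,C[h_f]\rangle$. Multiply (1) by $(G_t)_{yj}\ge0$, average over $x\sim P_y$, and sum over $y$ and $j$. This gives
$$\langle G_t,E_t\rangle\le6^mK^2\langle u_t,Q^f-Q_t\rangle_\mu.\tag{5}$$

The entries of $\widehat E_t$ lie in $[-1,1]$, so $\|\widehat E_t\|_F\le K$. Step 6 is online gradient ascent from $0$ on a convex subset of the unit ball. Its regret is at most $K\sqrt T$ (Zinkevich, 2003), that is,
$$\Big\|\Big(\frac1T\sum_t\widehat E_t\Big)_+\Big\|_F\le\frac1T\sum_t\langle G_t,\widehat E_t\rangle+\frac K{\sqrt T}.$$
The matrices $\widehat E_t-E_t$ are martingale differences. Hence $\mathbb E\langle G_t,\widehat E_t\rangle=\mathbb E\langle G_t,E_t\rangle$, and their average has expected Frobenius norm at most $K/\sqrt T$. By (5) and Lemma A.2,
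$$\mathbb E\Big\|\Big(\frac1T\sum_tE_t\Big)_+\Big\|_F\le18\cdot6^mK^2D\eta+2K\eta^2\le\varepsilon.$$
Finally, $\frac1T\sum_tE_t=C'-(1-w_m)C[p]-w_m$, and $C'\in\mathcal U$ by convexity. ∎

### A.3 The Hiding Lemma

**Lemma A.3.** *Let $J$ be a finite set, and let $\gamma_1,\dots,\gamma_N\in[0,b]^J$ each have sum at most one. Let $\pi_i$ be the law of a random set $Z\subseteq J$ that equals $\{j\}$ with probability $\gamma_i(j)$ and is empty otherwise. Then there are laws $\nu_1,\dots,\nu_N$ on subsets of $J$ such that:*

1. *for every $|S|\le m$, the law of $Z\cap S$ under $\nu_i$ does not depend on $i$;*
2. *$\nu_i\ge(1-\delta_0)\pi_i$ for all $i$, where $\delta_0=7m\sqrt{b\log2N}$.*

*Proof.* **Extrapolation.** Put $\theta_*=1/(4m^2)$. Let $\theta_0,\dots,\theta_m$ be the extremal points of the Chebyshev polynomial $\mathsf T_m$, mapped affinely to $[\theta_*,1]$. Lagrange interpolation gives weights $\kappa_l$ with $P(0)=\sum_l\kappa_lP(\theta_l)$ for all polynomials $P$ of degree at most $m$. Since $0$ lies outside the interval, the weights alternate in sign, as do the values $\pm1$ of $\mathsf T_m$ at its extremal points. Thus
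$$
\sum_l|\kappa_l|=\mathsf T_m\Big(\frac{1+\theta_*}{1-\theta_*}\Big)=\cosh\Big(2m\operatorname{artanh}\frac1{2m}\Big)\le\cosh\frac{16}{15}<2.
$$

**Matching marginals.** Let $\mathsf B_\theta$ put each element of $J$ in $Z$ independently with probability $\theta$. Define functions and signed measures
$$
\Gamma_{i,\theta}(Z)=\sum_j\gamma_i(j)\Big(\frac{\mathbf 1[j\in Z]}\theta-1\Big),\qquad
\Delta_i=\sum_l\kappa_l\,\Gamma_{i,\theta_l}\,\mathsf B_{\theta_l}.
$$
If $\chi$ depends only on $Z\cap S$ with $|S|\le m$, then
$$
\int\chi\,\Gamma_{i,\theta}\,d\mathsf B_\theta=\sum_j\gamma_i(j)\,\mathbb E_{\mathsf B_\theta}\big[\chi(Z\cup\{j\})-\chi(Z)\big].
$$
The right side is a polynomial in $\theta$ of degree at most $m$, with value $\int\chi\,d\pi_i-\chi(\emptyset)$ at $0$. Consequently
$$\int\chi\,d(\pi_i-\Delta_i)=\chi(\emptyset)\quad\text{for every }i.\tag{6}$$

**Restoring positivity.** Let $\Omega=\sum_l|\kappa_l|\,\big(\max_i|\Gamma_{i,\theta_l}|\big)\mathsf B_{\theta_l}$, and let $\omega$ be its total mass. Set
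$$\nu_i=\frac{\pi_i-\Delta_i+\Omega}{1+\omega}.$$
Since $\Omega\ge\Delta_i$, we have $\nu_i\ge\pi_i/(1+\omega)$. By (6), each $\nu_i$ has mass one and property 1 holds.

It remains to bound $\omega$. Under $\mathsf B_\theta$ with $\theta\ge\theta_*$, the variable $\Gamma_{i,\theta}$ is a sum of independent centered terms. Each term has absolute value at most $v=4m^2b$, and the total variance is at most $\sum_j\gamma_i(j)^2/\theta\le v$. Bernstein's bound and the sub-gamma maximal inequality (Boucheron et al., 2013, Chapter 2), applied to the $2N$ variables $\pm\Gamma_{i,\theta}$, give
$$\mathbb E\max_i|\Gamma_{i,\theta}|\le\sqrt{2\xi}+\xi/3,\qquad\xi=v\log2N.$$
If $\xi\le1$, then $\omega\le2(\sqrt2+1/3)\sqrt\xi\le3.5\sqrt\xi=\delta_0$, which proves property 2. If $\xi>1$, then $\delta_0>1$ and property 2 is trivial. ∎

### A.4 From Equal Marginals to Hard Instances

Fix $C\in\mathcal C$. A *blind family* consists of laws $\nu_{i,d}$ on score vectors in $\{-1,0,1\}^K$, for $i,d\in[K]$, with the following property. For every $d$ and every $|S|\le m$, the marginal $\lambda_{S,d}$ of $\nu_{i,d}$ on $S$ does not depend on $i$. The matrix of the family is
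$$C^\sharp_{ij}=\sum_dC_{id}\,\nu_{i,d}(\arg\max=j).$$

**Lemma A.4.** *For every blind family, every $m$-class reduction and every $\zeta>0$, there is an instance with $\mathcal F=\{f\}$ such that $\|C[h_f]-C^\sharp\|\le\zeta$ and, with probability at least $1-\zeta$, $\min_R\|C[p]-CR\|\le\zeta$.*

Our learners withhold a hidden hypothesis unless a query forces them to reveal it. Related adversarial learners appear in lower bounds for boosting (Karbasi and Larsen, 2024).

*Proof.* **The random instance.** The space $\mathcal X$ has $K$ blocks of $KM$ points each. Independently in each block, assign labels $y(x)$ uniformly at random subject to each label occurring $M$ times. To sample from $P_i$, choose block $d$ with probability $C_{id}$, and then a uniform point of that block with label $i$.

Given the labels, draw the scores independently, with $f(x)\sim\nu_{y(x),d}$ for $x$ in block $d$. By the law of large numbers, $C[h_f]\to C^\sharp$ in probability as $M\to\infty$.

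**The learners.** Let $a$ be the accuracy chosen by the reduction, and fix $S$. Let $\phi$ assign vectors in $\{-1,0,1\}^S$ to some points of $\mathcal X$. Define a randomized predictor $g_\phi$ on $(x,x',\beta)$ as follows. A base point in the domain of $\phi$ receives its assigned scores. Any other base point, in block $d$ say, receives independent scores from $\lambda_{S,d}$, with a single draw if $x=x'$. The prediction is the winner of the mixed scores.

Given $n$ examples, call a base point *heavy* if it occurs in more than $\sqrt n$ of them. There are at most $2\sqrt n$ heavy points. Let $g$ maximize empirical accuracy among the $g_\phi$ whose domain is the set of heavy points, with ties broken by a fixed rule. Note that $g$ is computed without $f$. The learner returns $h_{f,S}$ if its empirical accuracy exceeds that of $g$ by more than $a/2$. Otherwise it returns $g$.

**The learners are valid.** We use sample compression (Littlestone and Warmuth, 1986). The predictor $g$ is described by at most $2\sqrt n$ of the $2n$ base-point positions in the sample, with one of at most $3^m$ vectors for each. There are at most $(2n3^m+1)^{2\sqrt n}$ descriptions. For a fixed description and an i.i.d. sample, at least $n-2\sqrt n$ examples are independent of the predictor it describes.

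Consider the largest difference between empirical and true accuracy over these predictors and $h_{f,S}$. By Hoeffding's inequality and a union bound, its expectation is $O(n^{-1/4}\sqrt{m+\log n})$, uniformly over distributions. The output's empirical accuracy is at least that of $h_{f,S}$ minus $a/2$. Hence this is an $a$-learner for all $n$ above a threshold depending only on $a$ and $m$.

**The learners rarely reveal $f$.** Consider the *blind run*, in which every call returns $g$. Given the labels, this run is independent of the scores. Condition on the labels and on the whole blind run, and consider one call, to $S$. Its sample is now fixed. The restrictions $f(x)|_S$ are independent, with the laws $\lambda_{S,d}$.

Condition also on the true restrictions $\phi^*$ at the heavy points. The expected empirical accuracy of $h_{f,S}$ is then the empirical accuracy of $g_{\phi^*}$, which is at most that of $g$. A non-heavy point occurring in $n_x$ examples can change the empirical accuracy by at most $n_x/n$, and
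$$\sum_{x\text{ not heavy}}(n_x/n)^2\le2/\sqrt n.$$
By McDiarmid's inequality, the true learner would return $h_{f,S}$ on this call with probability at most $\exp(-a^2\sqrt n/4)$.

There are only polynomially many calls. We can therefore fix $n$, independently of $M$, so that the learners are valid and the true run differs from the blind run with probability at most $\zeta/6$.

**The blind run only relabels the block index.** The number of examples drawn is bounded independently of $M$. All balanced labelings consistent with those examples give them the same likelihood. So, given the blind run, the unseen labels in each block are uniformly arranged.

Let $p$ be the output of the blind run, and let row $d$ of $R$ be the average of $p(x)$ over block $d$. Apart from boundedly many seen points, the points of block $d$ with label $i$ form a uniform sample without replacement. By Chebyshev's inequality, their average of $p(x)$ differs from row $d$ of $R$ by $o(1)$ in probability as $M\to\infty$. Hence $\|C[p]-CR\|\to0$ in probability.

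**Fixing the instance.** Take $M$ so large that $\|C[h_f]-C^\sharp\|\le\zeta$ with probability at least $2/3$, and that the true run violates the claimed bound with overall probability at most $\zeta/3$. By Markov's inequality, with probability at least $2/3$ over the instance, its conditional failure probability is at most $\zeta$. Some instance therefore has both properties. ∎

### A.5 Proof of Theorem 4.3

Put $\delta=(m^2w\log2K)^{1/3}$ and $\tau_i=\sum_j(C^*_{ij}-C_{ij})_+$. If $\tau_i\ge\delta$ and $C_{id}>0$, define
$$
\gamma_{i,d}(j)=\frac{(C_{id}-C^*_{id})_+}{C_{id}}\cdot\frac{(C^*_{ij}-C_{ij})_+}{\tau_i}.
$$
Otherwise put $\gamma_{i,d}=0$. Each vector $\gamma_{i,d}$ vanishes at $d$, has sum at most one, and has entries at most $w/\delta$.

Draw $d$ from row $i$ of $C$, and replace it by $j$ with probability $\gamma_{i,d}(j)$. If $\tau_i\ge\delta$, the result equals $j$ with probability
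$$C_{ij}-(C_{ij}-C^*_{ij})_++(C^*_{ij}-C_{ij})_+=C^*_{ij}.$$
If $\tau_i<\delta$, its law is within total variation $\delta$ of row $i$ of $C^*$.

For each $d$, apply Lemma A.3 to $\gamma_{1,d},\dots,\gamma_{K,d}$ on $[K]\setminus\{d\}$, with $b=w/\delta$. Then $\delta_0=7\delta$. Give score $0$ to $d$, score $1$ to the members of $Z$, and score $-1$ to all other classes. This defines a blind family.

The winner is $d$ when $Z=\emptyset$, and is $j$ when $Z=\{j\}$. Each row of $C^\sharp$ is therefore within total variation $8\delta$ of the corresponding row of $C^*$. Thus $\|C^\sharp-C^*\|\le16\delta$, and Lemma A.4 completes the proof. ∎

### A.6 Proof of Theorem 4.1

For the lower bound, apply Theorem 4.3 to a pair attaining $\operatorname{Gap}_w(\psi)$. Use that $\psi$ is Lipschitz and bounded, and let $\zeta\to0$.

For the upper bound, fix $0<\varepsilon\le L$. Choose finitely many compact convex sets such that each $C^*\in\mathcal C$ belongs to one on which $\psi\ge\psi(C^*)-\varepsilon$. In general, a cover by cells of diameter at most $\varepsilon/L$ works. For quasi-concave $\psi$, use superlevel sets at spacing $\varepsilon$, of which at most $2L/\varepsilon+1$ are needed.

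Run Algorithm 1 on each set, with tolerance $\varepsilon/(2LK)$ in Theorem 4.2. From fresh examples, estimate the confusion matrices of all the outputs so that the expected largest error is at most $\varepsilon/L$. Return the output and relabeling $R$ that maximize $\psi(\widehat CR)$.

Fix $f$, and consider the run on the set chosen for $C[h_f]$. Let $\xi$ be the largest entry of $(C'-(1-w_m)C[p]-w_m)_+$. Every row of $(1-w_m)C[p]+w_m$ has sum at least one. The excess mass in each row of $C'$ can thus be moved to entries with room. This gives $C''\preceq_{w_m}C[p]$ with $\|C''-C'\|\le2K\xi$. By the definition of the gap,
$$\max_R\psi(C[p]R)\ge\psi(C[h_f])-\varepsilon-2LK\xi-\operatorname{Gap}_{w_m}(\psi).$$
We have $\mathbb E[2LK\xi]\le\varepsilon$. Right multiplication by $R$ does not increase $\|\cdot\|$, so estimation costs at most $2\varepsilon$ in expectation. The regret is at most $\operatorname{Gap}_{w_m}(\psi)+4\varepsilon$. Rescaling $\varepsilon$ gives the claim. Each run makes at most $DT$ calls and draws at most $(nD+K)T$ examples, which gives the stated counts. ∎

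## Appendix B: Proofs for Practical Objectives

We write $U_B$ for the uniform distribution on $B\subseteq[K]$, and $\mathbf e_i$ for the point mass at $i$.

### B.1 Proof of Corollary 5.1

If $C^*\preceq_wC$, then $\|C^*-C\|\le2Kw$ and $r_i^*\le r_i+w$. Parts 1 and 2 follow from Theorem 4.1.

**Superclass accuracy.** This objective is $1$-Lipschitz, and uniform guessing has regret at most $1/2$. Let every row of $C$ be uniform, and let row $i$ of $C^*$ be uniform on the half containing $i$. Then $C^*\preceq_{2/K}C$ and $\psi(C^*)=1$, while $\psi(CR)=1/2$ for all $R$. Apply Theorem 4.1 with $w=2/K$.

**Macro-F1, upper bound.** The map $(r,s)\mapsto2r/(1+s)$ is $2$-Lipschitz in each argument on $[0,1]\times[0,\infty)$, so macro-F1 is $4$-Lipschitz. Let $\varphi=(1+\sqrt5)/2$. For $r,s\ge0$ and $z=\sqrt{1+s}$,
$$
\frac{2r}{1+r}-\frac{2r}{1+s}\le\frac{2(z-1)^2}{z^2}=s\cdot\frac{2(z-1)}{z^2(z+1)}\le\frac{2s}{\varphi^5}.
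$$
The first step maximizes over $r$, at $r=z-1$. The last maximizes the fraction over $z\ge1$, at $z=\varphi$.

If $C^*\preceq_wC$, then $s_j^*\ge r_j^*$ and $r_j^*\le r_j+w$ give
$$\psi(C^*)\le\frac1K\sum_j\frac{2r_j}{1+r_j}+2w.$$
The $s_j$ average to one, so $\operatorname{Gap}_w(\psi)\le2/\varphi^5+2w$. Here $2/\varphi^5=5\sqrt5-11$.

**Macro-F1, lower bound.** Partition $[K]$ into $B$ and $J$ with $|B|=\lfloor K/\varphi\rfloor$. Put $\beta=|B|/K$ and $r=1/\varphi$. Let row $i$ of $C$ be $r\mathbf e_i+(1-r)U_B$ for $i\in B$, and $U_B$ for $i\in J$. Obtain $C^*$ by replacing $U_B$ with $U_J$ throughout. Then $C^*\preceq_{1/|J|}C$ and $\psi(C^*)\ge2\beta r/(1+r)$.

For any $R$, let $s_j$ be the column sums of $CR$. The recall of class $j$ is at most $rR_{jj}\mathbf 1[j\in B]+s_j/K$, and $s_j\ge R_{jj}/\beta$ for $j\in B$. Since $R_{jj}\le1$,
$$\psi(CR)\le\frac{2\beta r}{1+1/\beta}+\frac2K.$$
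Hence $\operatorname{Gap}_{1/|J|}(\psi)\ge2/\varphi^3-2/\varphi^4-o(1)=2/\varphi^5-o(1)$. The correction in Theorem 4.1 vanishes because $m^2\log K=o(K)$. ∎

### B.2 Proof of Theorem 5.2

**Part 1.** Apply Theorem 4.2 with $\varepsilon=K^{-2}$ to the set of matrices with mean recall at least $A$. By Markov's inequality, with probability at least $1-1/K$ the output has mean recall at least $A-w_m-1/K$.

For any confusion matrix, consider the following relabeling. Keep prediction $j$ with probability $\min(1,1/s_j)$. Send rejected predictions to class $j$ with probability proportional to $(1-s_j)_+$. Every coverage becomes $1/K$. Because $r_j\le\min(1,s_j)$, the new mean recall is at least
$$\frac1K\sum_{j:s_j>0}\frac{r_j^2}{s_j}\ge\Big(\frac1K\sum_jr_j\Big)^2,$$
by Cauchy–Schwarz and $\sum_js_j=K$.

Estimate $C[p]$ to within $K^{-3}$, with probability $1-o(1)$, and build this relabeling from the estimate. Apply it to each prediction with probability $\alpha+1/K$. For large $K$, the result is feasible and has mean recall at least $(1-\alpha)A+\alpha A^2-o(1)$.

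**Part 2.** Partition $[K]$ into $B$ and $J$ with $\beta=|B|/K\to A$. Let row $i$ of $C$ be $\mathbf e_i$ for $i\in B$, and $U_B$ for $i\in J$. Let $C^\circ$ have the rows $\mathbf e_i$ and $U_J$ instead. Then $C^\circ$ has all coverages equal to $1/K$ and mean recall at least $\beta$.

Build a blind family as in Appendix A.5, now with $\gamma_{i,d}=U_J$ for $i\in J$ and $d\in B$, and $\gamma_{i,d}=0$ otherwise. Only two distinct vectors occur, so Lemma A.3 applies with $N=2$ and $b=1/|J|$. It gives
$$C^\sharp\ge(1-\delta_0)C^\circ,\qquad\delta_0=7m\sqrt{\log4/|J|}=o(1).$$
Let $\beta$ tend to $A$ slowly enough that $(1-\delta_0)\beta>A$. For large $K$ we also have $1-\delta_0>\alpha$. Lemma A.4, with $\zeta\le1/K$ small enough, then gives a feasible $h_f$ with mean recall at least $A$.

With probability at least $1-\zeta$, the output is within $\zeta$ of some $CR$. Put $v=|B|^{-1}\sum_{d\in B}R_{dd}$. Under $CR$, the mean recall is at most $\beta v+1/K$, and the total coverage of $J$ is at most $1-v$. A feasible output therefore has $1-v\ge\alpha(1-\beta)-\zeta$. Its mean recall is at most
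$$\beta\big(1-\alpha(1-\beta)\big)+o(1)=(1-\alpha)A+\alpha A^2+o(1).\qquad∎$$

### B.3 Proof of Proposition 5.3

We replace the decoder. Given multipliers $G=(G_0,G_1,\dots,G_K)\ge0$ in the unit ball, put $\kappa_j=\max_{l\in[K]}G_l-G_j$ and choose $j_0$ with $\kappa_{j_0}=0$. Predicting $j$ on label $y$ has cost $G_0\mathbf 1[j\ne y]+\kappa_j$.

For a vote profile $Q$, let $b_y=\min_{j\ne y}Q_{\{y,j\},y}$, attained at $j(y)$. This is the maximin score from voting theory, and $b_i+b_y\le1$ for $i\ne y$. Define the affine function
$$\ell_y(Q')=2G_0-\big(2G_0-\min(\kappa_y,G_0)\big)\,Q'_{\{y,j(y)\},y}.$$
At most one class $i$ has $b_i>1/2$. Call it *active* if also $\kappa_i<G_0$. Predict an active class $i$ with probability $2b_i-1$, and predict $j_0$ in all other cases.

The expected cost on label $y$ is at most $\ell_y(Q)$:

- If $y$ is active, the cost is at most $G_0(2-2b_y)+(2b_y-1)\kappa_y\le\ell_y(Q)$.
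- If $i\ne y$ is active, the cost is at most $2G_0b_i\le2G_0(1-b_y)\le\ell_y(Q)$.
- If no class is active, the cost is at most $G_0$. Either $b_y\le1/2$ or $\kappa_y\ge G_0$, and in both cases $\ell_y(Q)\ge G_0$.

Separating the cases $h_f(x)=y$ and $h_f(x)\ne y$ also gives
$$\ell_y(Q^f(x))\le2G_0\mathbf 1[h_f(x)\ne y]+\kappa_{h_f(x)}.$$

Let $E(p)\in[-2,2]^{K+1}$ list $\operatorname{err}(p)-2e$ and the numbers $\alpha/K-\operatorname{cov}_j(p)$. If $h_f$ is feasible with error at most $e$, averaging the two bounds over $\mu$ yields
$$\langle G,E(p)\rangle\le\mathbb E_\mu\big[\ell_y(Q(x))-\ell_y(Q^f(x))\big]=2\langle u,Q^f-Q\rangle_\mu.$$
Here $u(x,y)$ equals $G_0-\frac12\min(\kappa_y,G_0)\in[0,1]$ at the coordinate $(\{y,j(y)\},y)$ and is zero elsewhere.

This inequality takes the place of (5). Run Algorithm 1 without step 2, using this decoder, this $u$, and $E_t=E(p_t)$. The argument of Appendix A.2 bounds the expected Euclidean norm of $E(p)_+$ for the averaged classifier by $36D\eta+O(K\eta^2)$. Since $D\le K^2$, taking $\eta$ to be a small multiple of $\varepsilon/K^2$ proves both claims. ∎
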